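# A sharp condition on the penalty update of a sequential quadratic programming method for upper-$\mathcal C^2$ objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The line search SQP method of Wang and Petra for upper-$\mathcal C^2$ objectives produces KKT points if the Mangasarian–Fromovitz constraint qualification (MFCQ) holds at all of its accumulation points. We study how far this hypothesis can be weakened. The answer depends on the increment in the penalty update, which we allow to be any positive nonincreasing function of the penalty parameter. If the increment tends to zero, the constraints are subanalytic and the iterates are bounded, then a feasible accumulation point is a KKT point as soon as MFCQ holds at that point alone. If the increment has a positive limit, as in the original method, this is false. We give a semialgebraic problem on a disc where MFCQ fails at a single feasible point, and runs on it that accumulate at an interior point with nonzero gradient. With $C^\infty$ constraints the statement fails for every increment. Finally, increments decaying like an integer power do not restore convergence of the iterates. We construct polynomial problems in four variables, with MFCQ at every feasible point, on which bounded runs accumulate on a segment of infeasible points.

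**Key words.** SQP, upper-$\mathcal C^2$, penalty parameter, constraint qualification, Łojasiewicz inequality, counterexample

## 1. Introduction

This paper concerns problems of the form

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\ge0,\ i\in\mathcal I, \tag{1.1}
$$

with finitely many smooth constraints and an upper-$\mathcal C^2$ objective. Minima of finitely many smooth functions are upper-$\mathcal C^2$, and so are many recourse functions of two-stage programs.

For such problems, Wang and Petra [16] proposed a sequential quadratic programming (SQP) method with an $\ell_1$ relaxation, a backtracking line search, and the penalty update $\theta_{k+1}=\max\{\theta_k,\|\lambda^{k+1}\|_\infty+\gamma\}$. They show that every accumulation point is a Karush–Kuhn–Tucker (KKT) point if MFCQ holds at *all* accumulation points [16, Theorem 3.12]. Under the same hypothesis, a Kurdyka–Łojasiewicz (KL) assumption and conditions that guarantee unit steps, they prove convergence of the whole sequence [16, Section 5].

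The hypothesis keeps $\theta_k$ bounded, and conditions of this kind are common in SQP theory. In [4, 5], a qualification condition on all points with an active or violated constraint gives KKT accumulation points and, for semialgebraic data, convergent iterates. In [10, Theorem 1], all limit points of a diminishing step size method are KKT points if an extended MFCQ holds at every one of them. Robust SQP methods that allow degeneracy go back to [6]. For the line search penalty methods in [7, 13], an unbounded penalty parameter implies that *some* limit point is degenerate or infeasible.

Other methods have guarantees that apply to each limit point separately. Limit points of augmented Lagrangian methods, when feasible, satisfy sequential optimality conditions [1, 3]. They are therefore KKT points under weak qualifications imposed at the point in question [2]. A similar result is proved in [15] for an SQP method without a penalty function. Łojasiewicz inequalities for the infeasibility were used for augmented Lagrangian methods in [3], and a related condition appears in [11].

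We ask whether the method of [16] has such a pointwise guarantee. The answer is decided by the increment $\gamma$, which we allow to be a positive nonincreasing function $\gamma(\theta)$ with limit $\gamma_\infty$. All results concern infinite runs with zero stopping tolerances.

- For subanalytic constraints and bounded iterates, the pointwise guarantee holds when $\gamma_\infty$ is below a problem-dependent threshold, and so always when $\gamma_\infty=0$ (Theorem 3.5). The penalty parameter may diverge, and no KL assumption is made on $f$.
- For every $\gamma_\infty>0$, the guarantee fails on a planar semialgebraic problem with only one degenerate feasible point, for $B_k=I$, large $\theta_0$ and an open set of starting points (Theorem 4.2). Hence it holds for all problems with subanalytic constraints if and only if $\gamma_\infty=0$ (Corollary 4.3). With $C^\infty$ constraints it fails for every increment (Proposition 4.4).
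- For $\gamma(\theta)=\gamma_0\theta^{-j}$, $j=0,1,2,\dots$, and large $\theta_0$, bounded runs from an open set of starting points can fail to converge on polynomial problems (Theorem 5.6). This holds for all diagonal $B_k$ with entries in $[1,2]$ on an open range of line search parameters, and for a suitable choice of such $B_k$ otherwise.

To our knowledge, neither this threshold nor these examples have appeared before.

Section 2 collects definitions. Section 3 states the algorithm and proves the positive result. Section 4 shows that its hypotheses are needed, and Section 5 treats convergence of the iterates.

## 2. Background and notations

We write $\|\cdot\|$ for the Euclidean norm, $[t]^-=\max\{0,-t\}$ and $t_+=\max\{0,t\}$. The matrix $\nabla c(x)$ has columns $\nabla c_i(x)$, and $\bar\partial$ denotes the Clarke subdifferential. If $f$ is upper-$\mathcal C^2$ on $\mathbb R^n$, then on each ball it is Lipschitz and there is $\rho$ such that

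$$
f(x')\le f(x)+g^T(x'-x)+\tfrac\rho2\|x'-x\|^2,\qquad g\in\bar\partial f(x); \tag{2.1}
$$

see [14, Theorems 10.31 and 10.33].

Let $\Lambda=[-1,1]^{\mathcal E}\times[0,1]^{\mathcal I}$. The constraint violation and the complementarity gap are

$$
v(x)=\sum_{i\in\mathcal E}|c_i(x)|+\sum_{i\in\mathcal I}[c_i(x)]^-=\max_{\mu\in\Lambda}\{-\mu^Tc(x)\},\qquad G(x,\mu)=v(x)+\mu^Tc(x).
$$

Thus $G(x,\mu)\ge0$ for $\mu\in\Lambda$. The merit function is $\phi(x,\theta)=f(x)+\theta v(x)$.

Given a feasible point $\bar x$, define

$$
\mathcal K(x)=\{\nabla c(x)\lambda:\ \lambda_i\ge0\text{ for }i\in\mathcal I,\ \lambda_i=0\text{ if }c_i(\bar x)>0\}.
$$

The point $\bar x$ is a *KKT point* if $\bar\partial f(\bar x)\cap\mathcal K(\bar x)\ne\emptyset$. Following [1], it is an *approximate KKT point* if there are $x_j\to\bar x$ and $g_j\in\bar\partial f(x_j)$ with $\operatorname{dist}(g_j,\mathcal K(x_j))\to0$.

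The *cone continuity property* means that $\mathcal K$ is outer semicontinuous at $\bar x$. It follows from MFCQ at $\bar x$, and also from the constant rank condition [2]. Since $\bar\partial f$ is locally bounded and outer semicontinuous, an approximate KKT point with this property is a KKT point.

We use the following facts about globally subanalytic sets and functions [9]. The class is closed under first-order definitions and differentiation. Its subsets of $\mathbb R$ are finite unions of points and intervals, and its families of nonempty sets admit selections in the class. Its functions of one variable have convergent Puiseux expansions at $0^+$. Continuous subanalytic functions, and in particular analytic ones, are globally subanalytic on closed balls.

## 3. Nonsmooth SQP algorithm

### 3.1. Algorithm description

**Assumption 3.1.** The function $f$ is upper-$\mathcal C^2$ on $\mathbb R^n$, and each $c_i$ has a locally Lipschitz gradient. The matrices $B_k$ are symmetric with $bI\preceq B_k\preceq\bar bI$, where $b>0$. The function $\gamma:(0,\infty)\to(0,\infty)$ is nonincreasing, with limit $\gamma_\infty\ge0$ at infinity.

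This assumption is in force throughout.

**Algorithm 1.** Choose $x_0$, $\theta_0>0$ and $\eta,\tau\in(0,1)$. For $k=0,1,\dots$:

1. Take $g_k\in\bar\partial f(x_k)$. Let $\ell_k(d)$ be the $\ell_1$ violation of the linearized constraints $c(x_k)+\nabla c(x_k)^Td$. Compute the minimizer $d_k$ of
$$g_k^Td+\tfrac12d^TB_kd+\theta_k\ell_k(d) \tag{3.1}$$
and a multiplier $\lambda^{k+1}$ satisfying (3.3) below.
2. Set $\theta_{k+1}=\max\{\theta_k,\|\lambda^{k+1}\|_\infty+\gamma(\theta_k)\}$.
3. Let $\alpha_k$ be the largest $\alpha\in\{1,\tau,\tau^2,\dots\}$ such that
$$\phi(x_k,\theta_k)-\phi(x_k+\alpha d_k,\theta_k)\ge\tfrac\eta2\,\alpha\, d_k^TB_kd_k, \tag{3.2}$$
and set $x_{k+1}=x_k+\alpha_kd_k$.

For constant $\gamma$, this is [16, Algorithm 3.1] with the slack variables eliminated and the stopping test omitted. The optimality conditions of (3.1) are

$$
g_k+B_kd_k=\nabla c(x_k)\lambda^{k+1},\quad \lambda^{k+1}\in\theta_k\Lambda,\quad \theta_k\ell_k(d_k)=-(\lambda^{k+1})^T\big(c(x_k)+\nabla c(x_k)^Td_k\big). \tag{3.3}
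$$

A linearized inequality that holds strictly has multiplier $0$. A violated linearized constraint has a multiplier of modulus $\theta_k$, and then $\theta_{k+1}=\theta_k+\gamma(\theta_k)$. In all cases $\theta_k\le\theta_0+k\gamma(\theta_0)$.

### 3.2. Global convergence analysis

In this subsection the iterates lie in a closed ball $X$. We write

$$
\mu_k=\lambda^{k+1}/\theta_k,\qquad G_k=G(x_k,\mu_k),\qquad D_k=\phi(x_k,\theta_k)-\phi(x_{k+1},\theta_k).
$$

The first lemma shows that (3.2) also controls the complementarity gap.

**Lemma 3.2.** There is $a>0$, depending only on $f,c,X,b,\bar b,\eta,\tau$, such that

$$
\alpha_k\ge\frac a{1+\theta_k},\qquad D_k\ge a\Big(\alpha_k\|d_k\|^2+\frac{\|d_k\|^2+\theta_kG_k}{1+\theta_k}\Big).
$$

*Proof.* Let $X'$ be the ball obtained by increasing the radius of $X$ by one. By (3.3), $\|d_k\|\le C(1+\theta_k)$ and

$$
g_k^Td_k+\theta_k\big(\ell_k(d_k)-v(x_k)\big)=-d_k^TB_kd_k-\theta_kG_k.
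$$

Use (2.1), the Lipschitz continuity of $\nabla c$ on $X'$ and the convexity of $\ell_k$. For $\alpha\in(0,1]$ with $x_k+\alpha d_k\in X'$, they give

$$
\phi(x_k,\theta_k)-\phi(x_k+\alpha d_k,\theta_k)\ge\alpha\big(d_k^TB_kd_k+\theta_kG_k\big)-C_1(1+\theta_k)\alpha^2\|d_k\|^2. \tag{3.4}
$$

So (3.2) holds once $\alpha\|d_k\|\le1$ and $C_1(1+\theta_k)\alpha\le b/2$. This gives $\alpha_k\ge a_0/(1+\theta_k)$ for some $a_0>0$.

By (3.2), $D_k\ge\frac{\eta b}2\alpha_k\|d_k\|^2$, which bounds both terms in $\|d_k\|^2$. Dividing (3.4) at $\alpha=\alpha_k$ by $\alpha_k(1+\theta_k)$ gives

$$
\frac{\theta_kG_k}{1+\theta_k}\le\Big(\frac1{a_0}+\frac{2C_1}{\eta b}\Big)D_k. \qquad\square
$$

Next we need a Łojasiewicz inequality for $v$ that is linear in the gap. Its proof follows a curve of least slope, as in [12].

**Lemma 3.3.** Let the $c_i$ be subanalytic and let $\bar v\ge0$. There are $\delta>0$ and $\beta\in(0,1)$ such that

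$$
v(x)-\bar v\le2G(x,\mu)+\|\nabla c(x)\mu\|^{1+\beta}
$$

for all $\mu\in\Lambda$ and all $x\in X$ with $v(x)<\bar v+\delta$.

*Proof.* For $s>0$, let $Z_s$ be the compact set of $(x,\mu)\in X\times\Lambda$ with $v(x)=\bar v+s$ and $G(x,\mu)\le s/2$. The inequality can fail only on these sets. If they are empty for all small $s$, we are done.

Otherwise they are nonempty for all small $s$. Choose a subanalytic curve $(x(s),\mu(s))\in Z_s$ attaining $m(s)=\min_{Z_s}\|\nabla c(x)\mu\|$. For small $s$ the curve is differentiable and each $h_i(s)=c_i(x(s))$ has constant sign. Hence there is a fixed $\nu\in\Lambda$ with $\bar v+s=-\nu^Th(s)$. The numbers $(\mu_i-\nu_i)h_i$ are nonnegative and sum to $G\le s/2$. Differentiating,

$$
1=-\nu^Th'=-(\nabla c(x)\mu)^Tx'+\sum_i(\mu_i-\nu_i)h_i'.
$$

Each $h_i$ is identically zero or has a leading Puiseux exponent $q\ge0$. If $q>1$, then $h_i'\to0$. If $q\le1$, then $sh_i'/h_i\to q$, so

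$$
(\mu_i-\nu_i)h_i'\le(\mu_i-\nu_i)h_i/s+o(1).
$$

Therefore $1\le m(s)\|x'(s)\|+\frac12+o(1)$. Since $x(s)$ is bounded, $\|x'(s)\|=O(s^{\beta-1})$ for some $\beta\in(0,1)$. Thus $m(s)^{1+\beta}\ge C^{-1}s^{1-\beta^2}\ge s$ for small $s$. $\square$

An increase of the penalty parameter raises the merit function. The next lemma shows that small increments cannot offset the decrease obtained by the line search.

**Lemma 3.4.** If the $c_i$ are subanalytic and $\gamma_\infty<a/8$, then $\sum_kD_k<\infty$.

*Proof.* Write $v_k=v(x_k)$, $\delta_k=\theta_{k+1}-\theta_k$ and $\tilde f_k=f(x_k)-\min_Xf\ge0$. If $\theta_k$ is bounded, then $\sum_k\delta_kv_{k+1}<\infty$, and the claim follows by summing

$$
\phi(x_{k+1},\theta_{k+1})=\phi(x_k,\theta_k)-D_k+\delta_kv_{k+1}.
$$

Suppose that $\theta_k\to\infty$, and put $E_k=v_k+\tilde f_k/\theta_k$. Then

$$
E_{k+1}\le v_{k+1}+\tilde f_{k+1}/\theta_k=E_k-D_k/\theta_k. \tag{3.5}
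$$

So $E_k$ decreases to a limit $\bar v\ge0$, and $v_k\to\bar v$. Define $P_k=\theta_k(E_k-\bar v)$. From (3.5) and the definitions,

$$
P_k-D_k\ge0,\qquad P_{k+1}=P_k-D_k+\delta_k(v_{k+1}-\bar v). \tag{3.6}
$$

By (3.3), $\|\nabla c(x_k)\mu_k\|^{1+\beta}\le C(1+\|d_k\|^2)\theta_k^{-1-\beta}$. For large $k$, Lemmas 3.3 and 3.2 therefore give

$$
v_k-\bar v\le2G_k+\frac{\|d_k\|^2}{\theta_k}+C\theta_k^{-1-\beta}\le\frac4aD_k+C\theta_k^{-1-\beta}.
$$

Also $\delta_k\le a/8$ for large $k$. Hence there is $k_0$ such that

$$
P_{k+1}\le P_k-D_k+\tfrac12D_{k+1}+C\delta_k\theta_{k+1}^{-1-\beta},\qquad k\ge k_0.
$$

The last terms have a finite sum, at most $C\int_{\theta_0}^\infty t^{-1-\beta}dt$. Summing over $k_0\le k<N$ and using (3.6), we get

$$
0\le P_N-D_N\le P_{k_0}+C'-\tfrac12\sum_{k=k_0}^ND_k. \qquad\square
$$

**Theorem 3.5.** Let the $c_i$ be subanalytic, and let the iterates lie in a closed ball $X$. There is $\gamma_*>0$, depending only on $f,c,X,b,\bar b,\eta,\tau$, such that the following holds whenever $\gamma_\infty<\gamma_*$.

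(i) Every feasible accumulation point is an approximate KKT point. It is a KKT point if MFCQ, or only the cone continuity property, holds there.

(ii) Every infeasible accumulation point $\bar x$ satisfies $0\in\bar\partial v(\bar x)$.

*Proof.* Take $\gamma_*=a/8$. Lemmas 3.2 and 3.4 give $\sum_k\alpha_k\|d_k\|^2<\infty$. Moreover $\sum_k\alpha_k=\infty$, because $\theta_k$ grows at most linearly.

Let $\bar x$ be an accumulation point. We claim that $x_k\to\bar x$ and $d_k\to0$ along some subsequence. Otherwise there is $r>0$ such that $\|d_k\|\ge r$ for all large $k$ with $\|x_k-\bar x\|\le r$. For such $k$,

$$
\|x_{k+1}-x_k\|\le\alpha_k\|d_k\|^2/r.
$$

Start from a large index with $\|x_k-\bar x\|\le r/2$, for which the tail sum of the right-hand side is below $r/2$. Then all later iterates stay within distance $r$ of $\bar x$. This gives $\sum_k\alpha_k<\infty$, a contradiction.

Consider the subsequence given by the claim. If $\bar x$ is feasible, the constraints inactive at $\bar x$ eventually have zero multipliers. Since $g_k-\nabla c(x_k)\lambda^{k+1}=-B_kd_k\to0$, we obtain (i).

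If $\bar x$ is infeasible, then $\ell_k(d_k)\to v(\bar x)>0$. So $\theta_k$ receives a full increment infinitely often, and it diverges. Divide (3.3) by $\theta_k$ and let $\mu$ be a limit point of $\mu_k$. Then $\nabla c(\bar x)\mu=0$ and $v(\bar x)=-\mu^Tc(\bar x)$, which gives (ii). $\square$

For example, the rule $\gamma(\theta)=\gamma_0/\theta$ meets the condition on every problem and needs no problem constants.

## 4. Regular accumulation points that are not KKT points

In this section $x=(u,p)\in\mathbb R^2$, $e=(1,0)$ and $B_k=I$. The objective is a minimum of three smooth functions, and $g_k$ is the gradient of any one that attains the minimum at $x_k$.

### 4.1. Polynomial constraints

Let $f=\min\{f_1,f_2,f_3\}$, where

$$
f_1=p^2-\tfrac18p^4+12u^4,\qquad f_2=f_1-\big(u+\tfrac1{16}p^4\big),\qquad f_3=9+u+\tfrac14p^2, \tag{4.1}
$$

and impose

$$
c_1=2u-u^2-p^2\ge0,\qquad c_2=u^3(1-u/3)^6\ge0. \tag{4.2}
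$$

The feasible set is the closed unit disc centered at $e$. The second constraint is redundant and is active only at the origin, where its gradient vanishes. At every other feasible point the active gradients are linearly independent.

Near the origin $f=\min\{f_1,f_2\}$. Near $e$ we have $f=f_3$, since $f_1(e)=12$, $f_2(e)=11$ and $f_3(e)=10$. Thus $e$ is an interior point with $\nabla f(e)=(1,0)$.

The mechanism is as follows. Near the origin, $p$ changes sign at each step and shrinks slowly, which preserves a small violation of $c_1$. Meanwhile $c_2$ makes $\theta$ grow, so $\theta v$ rises. This pays for an uphill jump to $e$, after which the iterates fall back.

Suppose first that $\gamma_\infty=24$. We drop the index $k$, mark the next iterate by $+$, and put

$$
A=\theta^2|u|,\qquad\omega=\theta p^2.
$$

The symbols $O$ and $o$ refer to $\theta\to\infty$.

**Lemma 4.1.** Let $u<0$, $A\in[14,18]$ and $\omega\in[3,18]$, and let $\theta$ be large.

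(i) If $g=\nabla f_1$, then $\omega^2\le16A$ and $\alpha=1$. Moreover $u^+<0$, $\theta^+=\theta+24+o(1)$, and

$$
A^+=A\Big(1+\frac{48-3A+o(1)}\theta\Big),\qquad\omega^+=\omega\Big(1+\frac{24-\omega+o(1)}\theta\Big). \tag{4.3}
$$

(ii) If $g=\nabla f_2$, then $\omega^2\ge16A$. This step and the next have $\alpha=1$ and leave $\theta$ unchanged. The first leads to $e+o(1)$. After the second, $u$ is negative, $A$ has changed by $O(\theta^{-4})$, and $\omega$ has become $\omega/4+o(1)$.

*Proof.* The bounds on $\omega^2$ follow from $f_1-f_2=(\omega^2/16-A)/\theta^2$. For $u<0$ we have

$$
v=p^2+2|u|+u^2+|c_2|,\qquad\text{so}\qquad\phi(x,\theta)=\omega+o(1).
$$

(i) Try $\lambda=(0,\theta)$ in (3.3). This gives

$$
d_u=\theta c_2'(u)-48u^3=3\theta u^2+O(\theta^{-5}),\qquad d_p=-2p+\tfrac12p^3.
$$

The linearized constraints equal $3p^2+O(\theta^{-2})>0$ and $u^3(1+O(\theta^{-1}))<0$. So $d$ solves (3.1), and $\lambda$ is its only multiplier. The unit step gives

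$$
u^+=u\big(1-3A/\theta+O(\theta^{-3})\big),\qquad p^+=-p\big(1-\tfrac12p^2\big),
$$

which implies (4.3).

Both $|u|$ and $|p|$ decrease, so $f(x^+)\le f_1(x^+)\le f(x)$. The merit function therefore decreases by at least

$$
\theta\big(p^2-(p^+)^2\big)=(1+o(1))\,\omega p^2.
$$

The right-hand side of (3.2) is $(2\eta+o(1))p^2$. Since $\omega\ge3$, the step is accepted.

(ii) Take $d=-\nabla f_2=(1-48u^3,\,-2p+\frac34p^3)$. The linearized constraints equal $2+o(1)$ and $3u^2(1+o(1))$. Both are positive, so $d$ solves (3.1) with $\lambda=0$. The point $x+d=e+o(1)$ is feasible and has merit value $10+o(1)$. Since $\omega\ge4\sqrt{14}>14$ and $\|d\|=1+o(1)$, the step is accepted.

At the new point take $d=-\nabla f_3=(-1,-p^+/2)$. Because $c_2'(1)=0$, the linearized constraints equal $1+o(1)$ and $(2/3)^6+o(1)$. Again $d$ solves (3.1) with $\lambda=0$. The unit step leads to

$$
\big(u-48u^3,\ -\tfrac12p(1-\tfrac34p^2)\big),
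$$

whose merit value is $\omega/4+o(1)<5$. So this step is accepted as well. $\square$

**Theorem 4.2.** Let $\gamma_\infty>0$ and $\eta,\tau\in(0,1)$, and multiply the constraints (4.2) by $24/\gamma_\infty$. For every sufficiently large $\theta_0$, there is a nonempty open set of starting points from which Algorithm 1 with $B_k=I$ behaves as follows. Every step has $\alpha_k=1$, and the accumulation points are exactly $0$ and $e$. In particular, the interior non-KKT point $e$ is an accumulation point, and

$$
\liminf_kf(x_k)=0,\qquad\limsup_kf(x_k)=10.
$$

*Proof.* Multiplying the constraints by $s>0$ is equivalent to multiplying the penalty parameters, multipliers and increments by $s$. So we may assume $\gamma_\infty=24$. Start with $u<0$, $A\in(15,17)$ and $\omega\in(3,4)$. The first step is then of type (i).

We show that $A\in[15,17]$ and $\omega\in[3,17]$ after every step of type (i). If such a step is followed by an excursion of type (ii), the excursion changes $A$ by $O(\theta^{-4})$ and leaves $\omega\in(3,5)$. The next step is then of type (i) again. Hence every step of type (i) starts with $A$ within $O(\theta^{-4})$ of $[15,17]$, and with $3\le\omega\le4\sqrt A<16.5$.

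By (4.3), the step changes $A$ and $\omega$ by $o(1)$. It moves $A$ toward $16$ by at least $1/\theta$ when $|A-16|\ge\frac12$, and it increases $\omega$ by at least $1/\theta$. This proves the claim.

Since $\sum_k1/\theta_k=\infty$, every sequence of consecutive steps of type (i) ends. Thus both cases of Lemma 4.1 occur infinitely often, and $\theta_k\to\infty$. The iterates in the middle of the excursions tend to $e$, and all the others tend to $0$. $\square$

Adding the bounds $|u|,|p|\le3$ changes neither the feasible set nor these runs. The data are then of the type covered by the KL theorem in [16, Section 4]. The curvature of $f$ exceeds that of $B_k$, which [16, Theorem 3.12] allows. So in that theorem, MFCQ cannot be waived at even one point.

Theorems 3.5 and 4.2 combine into the following characterization.

**Corollary 4.3.** Fix $\gamma(\cdot)$, $\eta$ and $\tau$. The following are equivalent.

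(a) For every problem with subanalytic constraints and every bounded run satisfying Assumption 3.1, each feasible accumulation point at which MFCQ holds is a KKT point.

(b) $\gamma_\infty=0$.

### 4.2. Smooth constraints

Subanalyticity cannot be removed from Theorem 3.5, however small the increments are.

**Proposition 4.4.** For any $\gamma(\cdot)$, $\eta$, $\tau$ and $\theta_0$, there is a planar problem with one $C^\infty$ constraint and a run with $B_k=I$ whose accumulation points are $0$ and $e$. The point $e$ is strictly feasible, and $\nabla f(e)\neq0$.

*Proof.* Let $a_j=4^{-j}$, $j\ge1$. Choose a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $(\frac34,\frac52)$ and equals $1$ near $[\frac78,2]$. The functions $\psi_j(p)=\psi(p/a_j)$ have disjoint supports. For any $V_j,\varepsilon_j\in(0,\exp(-j^2)/100]$, the functions

$$
V=\sum_jV_j\psi_j,\qquad h=\sum_j\varepsilon_jp\,\psi_j,\qquad t=\sum_j\varepsilon_j\big((p-a_j)^2-\tfrac12\varepsilon_j^2\big)\psi_j
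$$

are $C^\infty$. Take the constraint $c=u^2(2-u)^2-V(p)\ge0$ and $f=\min\{f_1,f_2,f_3\}$, where

$$
f_1=h(p)+12u^4,\qquad f_2=f_1-u+t(p),\qquad f_3=9+u+\tfrac14p^2.
$$

We choose the constants round by round. Round $j$ starts at $(0,p_j)$ with $p_j\in(a_j,2a_j]$, where $p_1=\frac12$ and $V_1$ is any admissible value. Set $\varepsilon_j=(p_j-a_j)/N_j$. The integer $N_j$ is taken so large that $\varepsilon_j$ is admissible, $\varepsilon_j\le a_j/8$, and $\theta V_j\ge11$ after $N_j$ full increments.

At $(0,a_j+i\varepsilon_j)$ with $1\le i\le N_j$, we have $c=-V_j$, $\nabla c=0$ and $t>0$. So $d=(0,-\varepsilon_j)$, and $\theta$ receives a full increment. The unit step lowers the merit function by at least $\|d\|^2$ and is accepted.

At $(0,a_j)$ we have $t<0$, so $d=-\nabla f_2=(1,-\varepsilon_j)$. The unit step lowers the merit function from at least $10.99$ to at most $10.02$ and is accepted.

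At $(1,a_j-\varepsilon_j)$ we have $c>0$, $\nabla c=0$ and $f=f_3$. The unit step leads to $(0,p_{j+1})$, where $p_{j+1}=(a_j-\varepsilon_j)/2\in(a_{j+1},2a_{j+1}]$. It is accepted if we choose $V_{j+1}$ with $\theta V_{j+1}\le1$. This completes the induction. $\square$

## 5. Failure of convergence of the iterates

We now show that Theorem 3.5 does not extend to convergence of the whole sequence. Throughout this section $\gamma(\theta)=\gamma_0\theta^{-j}$, where $\gamma_0>0$ and $j\ge0$ is an integer. The case $j=0$ is the method of [16].

### 5.1. Construction

In the plane with coordinates $(u,\xi)$, let $\mathcal R=[-2,2]\times[-4,4]$ and

$$
\mathcal D=\big([-2,2]\times\{4\}\big)\cup\big([\tfrac32,2]\times[1,4]\big)\cup\big([\tfrac12,2]\times[-2,1]\big)\cup\big([-1,2]\times\{-2\}\big).
$$

**Lemma 5.1.** There are polynomials $W(u,\xi)$ and $\sigma=-u-3\xi^{2m}$ such that

(i) $\nabla W\ne0$ on $\mathcal R$;

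(ii) $\xi W_u<0$ and $\sigma<0$ at the points of $\mathcal R$ with $|\xi|\ge1$;

(iii) $W_\xi>0$ and $\sigma<0$ on $\mathcal D$;

(iv) $W_\xi<0$ or $\sigma>0$ at each point of $-\mathcal D$.

*Proof.* First take a $C^1$ function $W=W_0(\xi)+uW_1(\xi)$ with the following partial derivatives.

| range | $W_u$ | $W_\xi$ |
|---|---|---|
| $\xi\ge1$ | $\xi-5$ | $u+(\xi-2)^2-\frac54$ |
| $-1\le\xi\le1$ | $\frac12(5\xi^3-13\xi)$ | $u-\frac14\xi+\frac{15}2(2-u)(1-\xi^2)$ |
| $\xi\le-1$ | $\xi+5$ | $u-(\xi+2)^2+\frac54$ |

On $\mathcal R$, the derivative $W_u$ vanishes only at $\xi=0$, where $W_\xi\ge2$. This gives (i). Properties (ii) and (iii) follow from the table, with $W_\xi\ge\frac14$ on $\mathcal D$.

At the points of $-\mathcal D$ with $|\xi|\ge1$, we have $W_\xi\le-\frac14$. By continuity, $W_\xi<0$ at the points of $-\mathcal D$ with $|\xi|\ge\xi_0$, for some $\xi_0<1$. The remaining points have $u\le-\frac12$, so $\sigma>0$ there if $m$ is large. This gives (iv).

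With $m$ fixed, the conditions on $W$ are strict inequalities on compact sets. They survive a sufficiently close $C^1$ approximation of $W_0$ and $W_1$ by polynomials. $\square$

Fix an even integer $Q\ge20+2m+\deg W$, and let $K=(j+1)Q$. For $x=(u,z,y,w)$, put $\xi=z/y-5$. For $\nu\in\{0,1\}$, consider

$$
\begin{aligned}
\text{minimize}\quad&f=-\frac{y^2}{2Q}+y^KW(u,\xi)\\
\text{subject to}\quad&c_1=-\frac{y^{Q+2}}{Q(Q+2)}-10y^Qw^2+\nu\big(3y^{Q+K+1}-1\big)\ge0,\\
&c_2=-y^{Q-3}\sigma(u,\xi)\big(y^{K+5}+\tfrac12w^2\big)\ge0,\\
&|u|\le3,\quad|z|\le1,\quad|y|\le1,\quad|w|\le\tfrac1{10}.
\end{aligned}\tag{5.1}
$$

By the choice of $Q$, the functions $f$, $c_1$ and $c_2$ are polynomials in $x$.

The variable $y$ will follow $\varepsilon=\theta^{-1/Q}$, and its decrease makes $\xi$ drift upward. The variable $w$ oscillates at the stability limit of the gradient step, as in [8], and so dictates the step size. Where $\sigma>0$, the steps are so short that the drift carries $(u,\xi)$ over a ridge of $W$. Elsewhere $(u,\xi)$ descends on $W$. The result is a relaxation oscillation of van der Pol type.

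### 5.2. Analysis of the iterates

We drop the index $k$ and write $x'=(u,z,y)$ and $\zeta=z/\varepsilon-5$. Define

$$
F(x')=f-\theta c_1|_{w=0},\qquad\kappa(x')=\theta y^Q\big(20+y^{-3}\sigma_+\big),\qquad R=\|\nabla F\|,\qquad r=\frac{R^2}{\kappa^2w^2}.
$$

Where $y>0$, $c_1<0$ and the bounds hold, the merit function is

$$
\phi=F+\tfrac12\kappa w^2+\theta y^{Q+K+2}\sigma_+. \tag{5.2}
$$

**Assumption 5.2.** Each $B_k=\operatorname{diag}(b_u,b_z,b_y,b_w)$ has entries in $[1,2]$. If $\tau(2-\eta)>1$, nothing more is required, and we put $\delta=(\tau(2-\eta)-1)/3$. Otherwise, let $\beta=\min\{2,\tau^{-1/2}\}$ and $\delta=(1-\beta^{-1/2})/2$. In this case $b_w\in\{1,\beta\}$ is chosen so that no number $\tau^i\kappa/b_w$, $i\in\mathbb Z$, lies in $(\beta^{-1/2},\beta^{1/2})$.

The last choice is possible because points of the two candidate grids differ by a factor of at least $\beta$.

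Put $r_1=27/(\tau(1-\eta))$ and $\bar r=5r_1/\delta^2$. The induction hypothesis is

$$
(u,\zeta)\in\mathcal R,\qquad|y-\varepsilon|\le\varepsilon^{K-3},\qquad0<|w|\le\varepsilon^{K-4},\qquad r\le\bar r. \tag{5.3}
$$

The symbols $O$, $o$ and $\asymp$ refer to $\varepsilon\to0$ and are uniform under (5.3). Constants may depend on the data and on $\gamma_0,\eta,\tau$.

Under (5.3) we have $\xi=\zeta+o(1)$, $\theta y^Q=1+o(1)$, and

$$
F_u=y^KW_u,\qquad F_z=y^{K-1}W_\xi,\qquad F_y=(1+o(1))(y-\varepsilon)+O(\varepsilon^{K-1}). \tag{5.4}
$$

By Lemma 5.1(i), $C^{-1}\varepsilon^K\le R\le2\varepsilon^{K-3}$. Within distance $O(\varepsilon^{K-3})$ of $x'$, the following also hold:

- $\nabla^2F=\operatorname{diag}(0,0,1)+o(1)$.
- $19\le\kappa=O(\varepsilon^{-3})$, and $\kappa$ has Lipschitz constant $O(\varepsilon^{-4})$.
- The last term of (5.2) has Lipschitz constant $O(\varepsilon^{K+1})$.

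**Lemma 5.3.** Under (5.3), write $d=(d',d_w)$ and $B'=\operatorname{diag}(b_u,b_z,b_y)$. For small $\varepsilon$,

$$
B'd'=-\nabla F+O(\varepsilon^{K+1}),\qquad b_wd_w=-(1+o(1))\kappa w,\qquad\theta^+=\theta(1+\gamma_0\varepsilon^K).
$$

*Proof.* In (3.1), drop the terms for the bounds and replace $[c_1+\nabla c_1^Td]^-$ by $-(c_1+\nabla c_1^Td)$. This gives a lower model. Its minimizer satisfies

$$
Bd=-\nabla f+\theta\nabla c_1+\lambda_2\nabla c_2,\qquad\lambda_2\in[0,\theta].
$$

Its first three components give the formula for $B'd'$, so $d'=O(\varepsilon^{K-3})$. The last component is

$$
b_wd_w=-\big(20\theta y^Q+\lambda_2y^{Q-3}\sigma\big)w=O(\varepsilon^{K-7}).
$$

Let $E=y^{K+5}+w^2/2$. Since $K\ge20$, we have $\nabla E^Td=O(\varepsilon^{2K-11})=o(E)$. Therefore

$$
c_2+\nabla c_2^Td=-y^{Q-3}E\big((1+o(1))\sigma+O(\varepsilon^{K-4})\big).
$$

So $\lambda_2=\theta$ if $\sigma>\varepsilon^4$, and $\lambda_2=0$ if $\sigma<-\varepsilon^4$. In all cases $\lambda_2y^{Q-3}\sigma=\theta y^{Q-3}\sigma_++O(\varepsilon)$, which gives the formula for $d_w$.

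Finally, $c_1\le-C^{-1}\varepsilon^{Q+2}$ and $\nabla c_1^Td=o(\varepsilon^{Q+2})$, and $x+d$ satisfies the bounds strictly. Hence the lower model agrees with (3.1) at $d$, and $d$ solves (3.1). The linearization of $c_1$ is violated, so $\theta^+=\theta+\gamma_0\theta^{-j}$. $\square$

**Lemma 5.4.** Under (5.3), for small $\varepsilon$, the step size satisfies $\alpha\asymp1/\kappa$. Moreover, the last two conditions of (5.3) hold at the next iterate.

*Proof.* Put $a_1=d'^TB'd'$ and $a_2=b_wd_w^2$. By Lemma 5.3,

$$
(1-o(1))\,r/2\le a_1/a_2\le(1+o(1))\,2r.
$$

For a trial step $\alpha\in(0,1]$, let $t=\alpha\kappa/b_w$. In (5.2), the variation of $\kappa$ contributes $O(\varepsilon^{-4}\varepsilon^{2K-14}\alpha\|d'\|)$, and that of the last term contributes $O(\varepsilon^{K+1}\alpha\|d'\|)$. Both are $o(\alpha a_1)$, because $\|d'\|\ge C^{-1}\varepsilon^K$. Thus

$$
\phi(x,\theta)-\phi(x+\alpha d,\theta)=\alpha a_1\big(1-\tfrac h2\big)+\alpha a_2\big(1+o(1)-\tfrac t2\big),
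$$

where $h=\alpha d_y^2/a_1+o(1)$ lies in $[-o(1),1+o(1)]$. So (3.2) is equivalent to

$$
t\le2-\eta+o(1)+(2-\eta-h)\,a_1/a_2.
$$

Now let $\alpha$ be the step taken. If $\alpha=1$, then $t\ge\kappa/2\ge9$. Otherwise $\alpha/\tau$ was rejected. In both cases,

$$
\min\Big\{9,\ \tau\big(2-\eta+\tfrac13(1-\eta)r\big)-o(1)\Big\}\le t\le2-\eta+5r+o(1). \tag{5.5}
$$

Hence $\tau\le t\le2+5\bar r$, which gives $\alpha\asymp1/\kappa$. Also $t\ge9$ if $r\ge r_1$. By (5.5) and Assumption 5.2, $|t-1|\ge2\delta$.

We have $w^+=(1-t+o(1))w$. So $|w^+|\ge\delta|w|$ always, and $|w^+|\ge7|w|$ if $r\ge r_1$. The update of $\theta$ changes $\nabla F$ by $O(\varepsilon^{K+1})$. Therefore $R^+\le(2+o(1))R$, while $\kappa^+=(1+o(1))\kappa$. It follows that

$$
r^+\le5r\,(w/w^+)^2.
$$

This is at most $r$ if $r\ge r_1$, and at most $\bar r$ otherwise.

It remains to bound $|w^+|$ from above. If $r\le\eta/10$, then $\tau\le t\le2-\eta/2+o(1)$, so $|w|$ contracts by a fixed factor. Otherwise $w=O(R)$, and so $w^+=O(\varepsilon^{K-3})$. Since $\varepsilon^+/\varepsilon\to1$, both cases give $|w^+|\le(\varepsilon^+)^{K-4}$. $\square$

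**Lemma 5.5.** Under (5.3), for small $\varepsilon$, the second condition of (5.3) holds at the next iterate. The increments $\Delta u$ and $\Delta\zeta$ are $o(1)$. There are fixed neighborhoods of $\mathcal D$ and $-\mathcal D$ such that, as functions of the position of $(u,\zeta)$:

(a) if $|\zeta|\ge1$, then $\operatorname{sign}(\zeta)\,\Delta u\ge C^{-1}\varepsilon^K$;

(b) near $\mathcal D$, $\Delta\zeta\le-C^{-1}\varepsilon^K$ and $|\Delta u|\le C\varepsilon^2|\Delta\zeta|$;

(c) near $-\mathcal D$, $\Delta\zeta\ge C^{-1}\varepsilon^K$ and $|\Delta u|\le C\varepsilon^2|\Delta\zeta|$.

*Proof.* By Lemmas 5.3 and 5.4,

$$
\varepsilon^+/\varepsilon=1-(1+o(1))\gamma_0\varepsilon^K/Q,\qquad\alpha\asymp\frac1{1+\varepsilon^{-3}\sigma_+}\ge C^{-1}\varepsilon^3.
$$

Hence (5.4) gives

$$
|y^+-\varepsilon^+|\le(1-\alpha/3)|y-\varepsilon|+O(\alpha\varepsilon^{K-2})\le(1-\alpha/4)\varepsilon^{K-3}\le(\varepsilon^+)^{K-3}.
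$$

The other two components of (5.4) give

$$
\Delta u=-\varepsilon^K\frac\alpha{b_u}\big(W_u+o(1)\big),\qquad\Delta\zeta=\varepsilon^K\Big[\frac{\gamma_0(\zeta+5)}Q+o(1)-\frac{\alpha}{b_z\varepsilon^2}\big(W_\xi+o(1)\big)\Big].
$$

Where $\sigma<0$, we have $\alpha\asymp1$. So (a) and (b) follow from Lemma 5.1(ii) and (iii).

Near $-\mathcal D$, Lemma 5.1(iv) and compactness give $W_\xi\le-C^{-1}$ or $\sigma\ge C^{-1}$. Note that $\zeta+5\ge1$. In the first case, $\Delta\zeta\ge C^{-1}\varepsilon^K(1+\alpha\varepsilon^{-2})$. In the second case, $\alpha=O(\varepsilon^3)$, so the first term in the bracket dominates and $\Delta u=O(\varepsilon^{K+3})$. Both cases give (c). $\square$

**Theorem 5.6.** Let $\gamma(\theta)=\gamma_0\theta^{-j}$, where $\gamma_0>0$ and $j\ge0$ is an integer. Let $\eta,\tau\in(0,1)$, and let $B_k$ satisfy Assumption 5.2. For every sufficiently large $\theta_0$, there is a nonempty open set of starting points from which the iterates for (5.1) are bounded and accumulate at every point of $[-1,1]\times\{(0,0,0)\}$. Furthermore:

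(i) if $\nu=0$, every accumulation point is a global minimizer and a KKT point;

(ii) if $\nu=1$, the feasible set is nonempty and compact, and MFCQ holds at every feasible point, while the accumulation points are infeasible.

*Proof.* Let $S=[-2,1]\times[2,4]$. Start with $(u,\zeta)$ in the interior of $S$, $|y-\varepsilon|<\varepsilon^{K-3}$ and $\frac12\varepsilon^{K-4}<w<\varepsilon^{K-4}$. Then $r=O(\varepsilon^2)$, so (5.3) holds.

By Lemmas 5.4 and 5.5, (5.3) persists as long as $(u,\zeta)$ stays in $\mathcal R$. Full increments make $\theta_k$ diverge. Since $\theta_{k+1}=\theta_k(1+\gamma_0\varepsilon_k^K)$, they also give $\sum_k\varepsilon_k^K=\infty$. We follow $(u,\zeta)$ through three phases, using Lemma 5.5.

1. The upper edge of $S$ lies in $\mathcal D$, and its lower edge lies in $-\mathcal D$. So $\zeta$ remains in $[2,4]$ while $u\le1$. By (a), $u$ increases and eventually exceeds $1$.
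2. While $\zeta\ge1$, $u$ continues to increase and $\zeta$ stays at most $4$. If $u$ reaches $\frac32$, then by (b) $\zeta$ decreases at every step, and $u$ gains only $o(1)$ more. Hence $\zeta$ falls below $1$ after finitely many steps, at a point with $1<u\le\frac32+o(1)$.
3. By (b), $\zeta$ then decreases until $\zeta\le-2$, while $u$ changes by $o(1)$.

The state has remained in $\mathcal R$ and now lies in $-S$. Properties (a)–(c) are symmetric under $(u,\zeta)\mapsto(-u,-\zeta)$. So the state next reaches $u<-1$ and returns to $S$, and the cycle repeats forever.

By (5.3), the variables $z$, $y$ and $w$ tend to zero. Since $\Delta u\to0$, every $u\in[-1,1]$ is an accumulation value.

If $\nu=0$, the feasible set is the part of the box where $y=0$. There $f=0$ and $\nabla f=0$, which proves (i).

If $\nu=1$, feasible points have $y>0$, and points of the box with $u=y=1$ are feasible. Where $c_1$ is active, $y<1$ and $\partial_yc_1>0$. Where $c_2$ is active, $u\le0$ and $\partial_uc_2>0$. An MFCQ direction is obtained as follows. Its $(z,w)$-components are $(-z,-w)$. Its $y$-component is large and positive if $c_1$ is active, and $-1$ otherwise. Since $c_1$ does not depend on $u$, we may then take the $u$-component large and positive if $c_2$ is active, and $-u$ otherwise. This proves (ii). $\square$

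**Remark 5.7.** In (5.1), $\nabla^2f$ is negative semidefinite at all accumulation points. So (2.1) holds with $\rho<b$ on a neighborhood of them. Unlike the example of Section 4.1, this one does not rely on $B_k$ being smaller than the curvature of $f$.

## 6. Conclusions

The constant increment in the method of [16] is a borderline case. For subanalytic constraints and bounded runs, MFCQ at an accumulation point certifies that point, on all problems, exactly when the nonincreasing increment tends to zero. With a constant increment, a single degenerate point can make the iterates return infinitely often to an interior nonstationary point. Replacing $\gamma$ by $\gamma_0/\theta_k$ removes this failure. It does not give convergence of the whole sequence, which can fail for polynomial data even when all accumulation points are global minimizers.
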